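# Recalling the Distant Past with a Small Memory - Quantum Recurrent Neural Networks on Long Delay Channels

Claude

*Autonomous unpublished manuscript*

**A quantum recurrent neural network with $p$ memory qubits can return its input with a delay of $p$ steps. We ask how well it can do with a smaller memory. For every delay $p$ and memory dimension $d$ we determine, up to a constant factor, how far the optimal fidelity exceeds the guessing value $1/2$. With one qubit the excess is of order $1/p$. For every $d\ge3$ it is of order $\min\{1,\sqrt{(\ln d)/p}\}$. A classical memory with $d$ states achieves at most $O(d^2\ln^3 d/p)$, and order $d^2/p$ is attained for long delays. Thus, on long delays, a qubit is no better than a bit up to a constant factor, while a qutrit outperforms every classical memory of fixed size.**

## Introduction

Bondarenko, Salzmann and Schmiesing [1] build quantum recurrent neural networks (QRNNs) by iterating a dissipative quantum neural network [2] over a memory system. The result is a trainable quantum channel with memory [3]. Their first benchmark is the delay channel, a quantum version of the short-term memory task for classical recurrent networks [4].

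One of their simulations trains a single memory qubit on the delay by two [1, Appendix F]. This network cannot store the inputs it has to return, yet it does better than a feed-forward network. This suggests a question: *what is the best fidelity that a given memory can reach on a delay that is too long for it?*

Keeping $m$ of every $p$ inputs gives an advantage $m/p$ over guessing. Nayak's bound on random access codes [5] leaves room for $\sqrt{m/p}$, and majority encodings reach this order when the encoder sees the whole string [6]. A QRNN is more restricted than such an encoder. It sees one input at a time, it has no clock or workspace outside its memory, and it must answer at every step.

The closest earlier work concerns the bias of a coin. Hellman and Cover [7] showed that a classical automaton needs $\Omega(1/\varepsilon)$ states to detect a bias $\varepsilon$. Aaronson and Drucker [8] showed that one qubit, together with halting states, detects an arbitrarily small bias by acting as an analogue counter. Our quantum constructions use their counter. Classical machines with time-dependent rules are studied in [9–11]. More recently, Ng et al. [12] found an unbounded quantum memory advantage for certain classification tasks, and Baumann et al. [13] bounded the memory depth of noisy reservoirs in terms of their supply of fresh qubits.

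These results leave the delay task open in two respects. First, a counter that is read at every step is disturbed at every step. We prove that a single qubit cannot avoid this disturbance by any design, and that one further level suffices. Second, the response to a constant bias is the *sum* of the responses over all delays, and its terms may cancel. To control a single delay we prove a new estimate for finite Markov chains. The correct power of $d$ in it is two, whereas it is one in the Hellman–Cover bound.

## Results

**The network and the task.** A QRNN with memory dimension $d$ consists of an initial memory state and a channel $\mathcal N$ from $\mathcal H^{\rm m}\otimes\mathcal H^{\rm in}$ to $\mathcal H^{\rm out}\otimes\mathcal H^{\rm m}$, where $\dim\mathcal H^{\rm m}=d$. The same channel is applied at every step. We allow every $\mathcal N$, since sufficiently large hidden layers can represent any channel [2]. The memory is *classical* if $\mathcal N$ ends by dephasing it in a fixed basis.

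As in [1], the inputs $|\phi_t\rangle$ are independent Haar-random qubits and the outputs are qubits. On long test sequences, the local cost for the delay $p\geq1$ is
$$
C=\lim_{N\to\infty}\frac1N\sum_{t=p+1}^{N}\mathbb E\,\langle\phi_{t-p}|\rho^{\rm out}_t|\phi_{t-p}\rangle .
$$
A feed-forward network has $C=1/2$, so we call $2C-1$ the *advantage*. Let $\eta(d,p)$ be its supremum over all QRNNs with memory dimension $d$, and let $\eta_{\rm cl}(d,p)$ be its supremum over those with classical memory. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**The optimal fidelity.**

**Theorem 1.** *The following hold uniformly in $p\ge1$ and $d$.*

*(a) One memory qubit gives $\eta(2,p)\asymp 1/p$.*

*(b) For $d\ge3$,*
$$
\eta(d,p)\asymp\min\left\{1,\sqrt{\frac{\ln d}{p}}\right\}.
$$

*(c) For $d\ge2$,*
$$
\frac1p\lesssim\eta_{\rm cl}(d,p)\lesssim\frac{d^2\ln^3d}{p},
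\qquad\text{and}\qquad
\liminf_{p\to\infty}\,p\,\eta_{\rm cl}(d,p)\gtrsim d^2 .
$$

In particular, a classical memory needs $\Omega(p^{1/4}/\ln^{3/2}p)$ states to match one qutrit. The theorem also holds, with the same proofs, if the inputs are uniformly random classical bits.

**The response function.** Write $\mathbb 1$ for the identity. For a Pauli matrix $\sigma_\alpha$, define
$$
\Phi(X)=\operatorname{tr}_{\rm out}\mathcal N(X\otimes\mathbb 1/2),\qquad
\Delta(X)=\operatorname{tr}_{\rm out}\mathcal N(X\otimes\sigma_\alpha/2),
$$
and define an observable $O$ on the memory by
$$
\operatorname{tr}(OX)=\operatorname{tr}\big[(\sigma_\alpha\otimes\mathbb 1)\,\mathcal N(X\otimes\mathbb 1/2)\big].
$$
Then $\|O\|\le1$, and $\Phi_\pm=\Phi\pm\Delta$ are channels. Let $\rho$ be the Cesàro limit of the iterates of the initial state under $\Phi$. It exists and satisfies $\Phi(\rho)=\rho$. The *response* at delay $p$ is
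$$
h_p^\alpha=\operatorname{tr}\big[O\,\Phi^{p-1}\Delta(\rho)\big].
$$
Here $\Delta$ writes an input into the memory, $\Phi$ carries it along, and $O$ reads it out.

Appendix A shows that the advantage is the mean of the three responses, and derives the upper bound in (b). Appendix B gives the networks for all the lower bounds.

**Why a third level helps.** A counter qubit can take in $p$ inputs, each through a rotation by $\pm p^{-1/2}$. Reading it with strength $a$ dephases it at a rate of order $a^2$. It therefore survives for $p$ steps only if $a\lesssim p^{-1/2}$, and the product of the writing and reading strengths is $1/p$. Appendix C proves that this limit holds for every qubit network.

A third level can serve as a flag. The counter is measured only about once in $p$ steps, and one of the two outcomes raises the flag. Checking the flag does not disturb the counter, so it can be done at full strength at every step.

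**Classical memories.** The upper bound in (c) follows from a statement about Markov chains, which assumes neither reversibility nor aperiodicity.

**Theorem 2.** *Let $P$ be a stochastic matrix on $d\ge2$ states, with a stationary row vector $\pi$. Let $\Delta$ be a real matrix with zero row sums and $|\Delta_{kj}|\le P_{kj}$. Then, for all $p\ge1$,*
$$
\|\pi\Delta P^{p-1}\|_1\lesssim\frac{d^2\ln^3d}{p}.
$$

For a classical memory, $\Phi_\pm$ act on diagonal states as stochastic matrices $P\pm\Delta$, and $\rho$ is diagonal. Hence $|h_p^\alpha|\le\|\pi\Delta P^{p-1}\|_1$. Theorem 2 is proved in Appendix D.

## Discussion

We have determined the order of the optimal advantage of a QRNN on every delay channel. The second memory qubit changes its decay from $1/p$ to $1/\sqrt p$, and any fixed number of further qubits changes only the prefactor. No fixed classical memory makes this transition. The authors of [1] ask when a quantum memory can be replaced by a classical one. Theorem 1 shows that their simplest benchmark already separates the two, even on classical data.

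Several questions remain. Our memory is noiseless, and we have not optimised the constants. We do not know whether the factor $\ln^3d$ in (c) is needed. The classical network attaining $d^2/p$ uses delays that are exponentially long in $d$. How many classical states are needed to match a qutrit at a given $p$? And does the training algorithm of [1] find the counter and the flag when it is given two memory qubits?

## Appendix A: The local cost in terms of the response

**Lemma 1.** *The limit defining $C$ exists, and $2C-1=\frac13(h_p^x+h_p^y+h_p^z)$.*

*Proof.* Let $v$ be the Bloch vector of the input at step $t-p$. Averaging over the other inputs replaces each of them by $\mathbb 1/2$. If $\rho'$ is the averaged memory state before step $t-p$, the output at step $t$ has Bloch components
$$
u_\alpha=\operatorname{tr}\Big[O_\alpha\,\Phi^{p-1}\Big(\Phi+\sum_\beta v_\beta\Delta_\beta\Big)(\rho')\Big],
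$$
where subscripts show the Pauli matrix used. The fidelity is $(1+u\cdot v)/2$. Now use $\mathbb Ev=0$ and $\mathbb E v_\alpha v_\beta=\delta_{\alpha\beta}/3$, and average over $t$. ∎

For classical input bits, the same calculation gives $2C-1=h_p^z$. From now on we fix $\alpha$ and write $h_p$. The next lemma is Nayak's argument [5], applied to a stationary memory.

**Lemma 2.** $|h_p|\le\sqrt{2(\ln d)/p}$.

*Proof.* For independent uniform signs $x_1,\dots,x_p$, prepare the memory in the state $\Phi_{x_1}\cdots\Phi_{x_p}(\rho)$. Given $x_s$ alone, its state is $\rho+x_s\Phi^{s-1}\Delta(\rho)$. Let $I_s$ be the mutual information between $x_s$ and the memory.

Independence gives $\sum_sI_s\le\ln d$. Data processing under $\Phi$ gives $I_{s+1}\le I_s$, so $I_p\le(\ln d)/p$. Finally, Pinsker's inequality gives $I_p\ge\frac12\|\Phi^{p-1}\Delta(\rho)\|_1^2\ge\frac12h_p^2$. ∎

Together with $C\le1$, this proves the upper bound in Theorem 1(b).

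## Appendix B: Networks attaining the lower bounds

Each network below measures $\sigma_z$ on its input, obtaining $x=\pm1$, and outputs an eigenstate of $\sigma_z$. Its advantage is therefore $h_p/3$, with $\alpha=z$. We write $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$.

### 1. One bit

Output the stored bit, then overwrite it by $x$ with probability $1/p$. This gives
$$
h_p=\frac1p\Big(1-\frac1p\Big)^{p-1}\ge\frac1{ep},
$$
which proves the lower bound in (a) and the first lower bound in (c).

### 2. One qutrit

Let $p\ge2$, $\gamma=1/(2p)$ and $g=p^{-1/2}$. The span of $|0\rangle,|1\rangle$ is the counter, and $|2\rangle$ is the flag.

> **Box 1: One step of the qutrit network**
>
> **1.** Measure the projector $|2\rangle\langle2|$. Output $+1$ if the memory is in $|2\rangle$, and $-1$ otherwise.
>
> **2.** With probability $1-\gamma$, apply $e^{-ixg\sigma_z/2}$ to the counter and leave $|2\rangle$ unchanged.
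>
> **3.** With the remaining probability $\gamma$, do the following instead. If the memory is in $|2\rangle$, reset it to $|+\rangle$. Otherwise measure $\sigma_y$ on the counter, and prepare $|2\rangle$ on outcome $+1$ and $|+\rangle$ on outcome $-1$.

Consider a memory operator with trace $\nu$, flag weight $u$, and expectation values $X,Y$ of $\sigma_x,\sigma_y$ on the counter. With $\lambda=1-3\gamma/2$ and $\mu=(1-\gamma)\cos g$, the channel $\Phi$ acts as
$$
u\mapsto\lambda u+\tfrac\gamma2(\nu+Y),\qquad
X\mapsto\mu X+\tfrac\gamma2(\nu+u-Y),\qquad
Y\mapsto\mu Y .
$$
The stationary state has $Y=0$, $u=1/3$ and $X=X_*:=2\gamma/(3(1-\mu))$. The operator $\Delta(\rho)$ has $\nu=u=0$ and $Y=(1-\gamma)X_*\sin g$. Since $O=2|2\rangle\langle2|-\mathbb 1$,
$$
h_p=\gamma(1-\gamma)X_*\sin g\,\sum_{s=0}^{p-2}\mu^s\lambda^{p-2-s}.
$$
Both $\lambda$ and $\mu$ are at least $1-1/p$. Hence $X_*\ge1/3$, and the sum is at least $p(1-1/p)^{p-1}\ge p/e$. It follows that
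$$
\eta(3,p)\ge\frac{\sin g}{24e}\ge\frac1{72\sqrt p}.
$$
For $p=1$, the one-bit network gives this bound.

### 3. Larger quantum memories

Let $6\le m\le p$ be an integer, and set
$$
b=\lceil p/m\rceil,\qquad K=\min\{b,m\},\qquad\gamma=K/b,\qquad g=(8b)^{-1/2}.
$$
Then $3\le p/b\le m$. The memory consists of a clock with values in $\mathbb Z_K$, a counter qubit starting in $|+\rangle$, and a shift register of $m+2$ bits. Its dimension is at most $m2^{m+3}\le4^m$.

At each step, output the $\ell$-th most recent bit of the register, where $\ell$ is chosen below. Apply $e^{-ixg\sigma_z/2}$ to the counter, and advance the clock with probability $\gamma$. When the clock advances to $0$, a *block* ends: measure $\sigma_y$ on the counter, push the outcome into the register, and reset the counter to $|+\rangle$.

Fix a step $s$. Let $L$ be the length of its block, and let $J$ be the number of blocks that end during the steps $s,\dots,s+p-1$. Given the history of the clock, the bit produced by this block has correlation $\sin g\cos^{L-1}g$ with $x_s$. All other bits are independent of $x_s$. The correlation of $x_s$ with the output at step $s+p$ is therefore
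$$
\sin g\;\mathbb E\big[\cos^{L-1}g\;;\,J=\ell\big].\tag{B1}
$$

On either side of $s$, the block extends no further than the waiting time for $K$ advances. Thus $\mathbb EL\le2b$, and $\mathbb E[1-\cos^{L-1}g]\le bg^2=1/8$.

The number $B$ of advances in $p$ steps is binomial, and
$$
|J-B/K|<1,\qquad\mathbb E[B/K]=\frac pb,\qquad\operatorname{Var}(B/K)=\frac pb\cdot\frac{1-\gamma}K\le1 .
$$
The last bound holds because either $\gamma=1$ or $K=m$. By Chebyshev's inequality, $|J-p/b|<3$ with probability at least $3/4$.

There are at most six integers $\ell$ with $|\ell-p/b|<3$, and they all lie in $[1,m+2]$. For every $s$, the sum of (B1) over them is at least $\frac58\sin g$. After averaging over $s$, one of them gives
$$
h_p\ge\tfrac5{48}\sin g\gtrsim\sqrt{m/p}.
$$
If $d\ge4^6$ and $p\ge6$, take $m=\min\{p,\lfloor\log_4d\rfloor\}$. In the remaining cases the qutrit already has the required order. This proves the lower bound in (b).

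### 4. Larger classical memories

For $d<6$ the one-bit network suffices. Otherwise let $k=\lfloor d/3\rfloor$ and $q=2k$. The states are the positions in $\mathbb Z_q$, together with flagged copies of the positions $1,\dots,k$.

The position advances by one at each step. On leaving position $0$, the flag is raised with probability $\beta$. At a flagged position $j<k$, the flag is kept if $x=+1$ and dropped otherwise. At the flagged position $k$ the flag is dropped, and if $x=+1$ the position advances by two instead of one. We call this a *slip*.

Set $\Lambda=q^2/20$ and $\beta=2^kq\Lambda/p$, and let $p\to\infty$ with $d$ fixed. The stationary weight of position $0$ tends to $1/q$, so the flagged position $j$ has weight $(1+o(1))2^{1-j}\beta/q$. Each lap starting from $0$ slips independently with probability $2^{-k}\beta$. The number of slips in the laps begun within $p$ steps therefore converges to a Poisson variable of mean $\Lambda$.

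Start in the stationary distribution. Let $x$ be the first input, let $\Theta$ be the position after $p$ steps, and put $\zeta=e^{2\pi i/q}$. The input $x$ matters only if the initial position $j$ is flagged. In that case the current lap slips with probability $2^{j-k}$ if $x=+1$, and does not slip if $x=-1$. Hence
$$
\mathbb E[x\zeta^\Theta]=\frac\Lambda p\,e^{\Lambda(\zeta-1)}\sum_{j=1}^k\zeta^{j+p}(\zeta-1)+o(1/p).
$$
The sum has modulus $|\zeta^k-1|=2$, and $|e^{\Lambda(\zeta-1)}|\ge e^{-2\pi^2\Lambda/q^2}\ge1/e$.

Let the output have mean $\operatorname{Re}(\omega\zeta^\Theta)$, with a suitable constant $\omega$ of modulus one. Then $p\,h_p\ge q^2/(10e)-o(1)$, which proves the second lower bound in (c).

## Appendix C: Bounding the local cost with one memory qubit

We show that the generating function of the response is bounded on the unit disc. Write
$$
\Phi^\dagger(y\cdot\sigma)=(My)\cdot\sigma+(c\cdot y)\mathbb 1,
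$$
and define $M_\pm,c_\pm$ from $\Phi_\pm$ in the same way. Positivity gives $|My|+|c\cdot y|\le|y|$ for real $y$, and likewise for $M_\pm,c_\pm$. Further, write
$$
\rho=\tfrac12(\mathbb 1+r\cdot\sigma),\qquad\Delta(\rho)=\tfrac12w\cdot\sigma,\qquad O=o_0\mathbb 1+o\cdot\sigma .
$$
Then $h_p=w\cdot M^{p-1}o$. Put $a=|o|\le1$; we may assume $a>0$.

For $y\in\mathbb C^3$ let $\varepsilon(y)=(|y|^2-|My|^2)^{1/2}$. The next lemma bounds the strengths of writing and reading by this damping.

**Lemma 3.** *For all $y\in\mathbb C^3$,*
$$
|w\cdot y|\lesssim\varepsilon(y),\qquad|o\times My|\le\sqrt2\,\varepsilon(y).\tag{C1}
$$
*Suppose that $Mn=\lambda n$ for a real unit vector $n$, and that $\gamma:=1-|\lambda|\le1/4$. Then*
$$
|w\cdot n|\lesssim\sqrt\gamma\,|r\times n|+\gamma,\tag{C2}
$$
$$
|n\cdot Mx|+|c\cdot x|\lesssim\sqrt\gamma\,\varepsilon(x)\qquad\text{for all }x\perp n.\tag{C3}
$$

*Proof.* Since $\varepsilon(y)^2=\varepsilon(\operatorname{Re}y)^2+\varepsilon(\operatorname{Im}y)^2$, it suffices to treat real vectors. Put $S=(M_+-M_-)/2$ and $c'=(c_+-c_-)/2$, so that $w\cdot y=r\cdot Sy+c'\cdot y$. For a unit vector $y$, positivity of $\Phi_\pm$ gives
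$$
|Sy|\le\varepsilon(y),\qquad|c'\cdot y|\le1-|My|\le\varepsilon(y)^2,
$$
$$
4|My\cdot Sy|=\big||M_+y|^2-|M_-y|^2\big|\le2-|M_+y|^2-|M_-y|^2\le2\varepsilon(y)^2 .
$$
The first line proves the first bound in (C1). For $y=n$ we have $\varepsilon(n)^2\le2\gamma$, so $|Sn|\lesssim\sqrt\gamma$ and $|n\cdot Sn|+|c'\cdot n|\lesssim\gamma$. Splitting $r$ into its components along and across $n$ proves (C2).

Next let $V$ be a Stinespring isometry of $X\mapsto\mathcal N(X\otimes\mathbb 1/2)$. Then $\Phi^\dagger(Y)=V^\dagger YV$ and $O=V^\dagger ZV$, where $Z=\sigma_\alpha$ acts on the output and commutes with memory operators. Put $\delta(Y)=YV-V\Phi^\dagger(Y)$. For Hermitian $X,Y$,
$$
\delta(X)^\dagger\delta(Y)=\Phi^\dagger(XY)-\Phi^\dagger(X)\Phi^\dagger(Y).\tag{C4}
$$
Taking $X=Y=y\cdot\sigma$ and then the trace gives $\|\delta(Y)\|^2\le2\varepsilon(y)^2$. The second bound in (C1) now follows from
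$$
2i(o\times My)\cdot\sigma=[O,\Phi^\dagger(Y)]=\delta(Y)^\dagger ZV-V^\dagger Z\,\delta(Y).
$$

Finally, $n\cdot\sigma$ and $x\cdot\sigma$ anticommute when $x\perp n$. By (C4), the anticommutator of their images under $\Phi^\dagger$ has norm at most $4\varepsilon(n)\varepsilon(x)$. Its expectation values in the two eigenstates of $n\cdot\sigma$ are
$$
2(c\cdot n\pm\lambda)(c\cdot x\pm n\cdot Mx).
$$
Since $|c\cdot n|\le\gamma$, we have $|c\cdot n\pm\lambda|\ge1/2$. This proves (C3). ∎

**Proposition 4.** *The function $H(z)=\sum_{s\ge1}h_sz^s$ satisfies $|H(z)|\lesssim1$ for $|z|<1$.*

*Proof.* Call an eigenvalue $\lambda$ of $M$ *slow* if $|\lambda|>1-a^2/12$.

*Step 1: at most one eigenvalue is slow, counted with multiplicity.* Any two eigenvalues $\lambda_1,\lambda_2$ are the eigenvalues of $M$ on some invariant plane in $\mathbb C^3$. This plane contains a unit vector $y$ with $o\cdot My=0$. By (C1), $a^2|My|^2\le2(1-|My|^2)$, so $|My|\le1-a^2/6$. The product of the singular values of $M$ on the plane is at most $|My|$. Thus $|\lambda_1\lambda_2|\le1-a^2/6$, and the two eigenvalues cannot both be slow.

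*Step 2: a resolvent bound.* Let $T$ be a contraction in dimension at most three, with spectral radius at most $1-a^2/12$. For $|z|\le1$ and $y=(1-zT)^{-1}v$, we claim that
$$
|y|^2-|Ty|^2\lesssim|v|^2/a^2 .\tag{C5}
$$
We use an argument of Davies and Simon [14]. In a Schur basis, $A=(1-zT)^{-1}$ is triangular, with diagonal entries of modulus at most $12/a^2$. Since $A+A^\dagger\ge0$, its other entries have modulus at most $24/a^2$. Hence $|y|\lesssim|v|/a^2$. Moreover $|Ty|\ge|y-v|$, so the left side of (C5) is at most $2|y||v|$.

*Step 3: the bound on $H$.* We have $H(z)=z\,w\cdot y$ with $y=(1-zM)^{-1}o$. If no eigenvalue is slow, (C5) with $T=M$ gives $\varepsilon(y)\lesssim1$, and (C1) finishes the proof.

Otherwise the slow eigenvalue $\lambda$ is unique and therefore real. Let $n$ be a real unit eigenvector, and put $\gamma=1-|\lambda|<a^2/12$. Let $\Pi$ project onto $n^\perp$. The map $T=\Pi M\Pi$ on $n^\perp$ has the other two eigenvalues, so (C5) applies to it. Also $\varepsilon(x)^2\le|x|^2-|Tx|^2$ for $x\perp n$.

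Write $y=y'+\beta n$ with $y'\perp n$. Then
$$
y'=(1-zT)^{-1}\Pi o,\qquad(1-z\lambda)\beta=n\cdot o+z\,n\cdot My'.
$$
Applying (C1) to $n$ gives $|\Pi o|\lesssim\sqrt\gamma$. Hence (C5) and (C3) give
$$
\varepsilon(y')\lesssim\sqrt\gamma/a\le1,\qquad\gamma|\beta|\lesssim a+\gamma/a\lesssim a.\tag{C6}
$$

It remains to bound $w\cdot n$. Let $x=(1-T)^{-1}\Pi r$, so that $\varepsilon(x)\lesssim|\Pi r|/a$ by (C5). Stationarity of $\rho$ gives $r\cdot(x-Mx)=c\cdot x$. Since $x-Mx=\Pi r-(n\cdot Mx)n$, (C3) yields
$$
|\Pi r|^2=c\cdot x+(r\cdot n)(n\cdot Mx)\lesssim\sqrt\gamma\,|\Pi r|/a .
$$
Thus $|r\times n|=|\Pi r|\lesssim\sqrt\gamma/a$, and (C2) gives $|w\cdot n|\lesssim\gamma/a$. Together with (C1) and (C6),
$$
|w\cdot y|\lesssim\varepsilon(y')+\gamma|\beta|/a\lesssim1 .\qquad∎
$$

The function $H$ is rational of degree at most three. By Proposition 4 it has no poles in the closed unit disc. Spijker's lemma [15] states that a rational function $R$ of degree $k$, without poles on the unit circle, satisfies $\oint|R'(z)|\,|dz|\le2\pi k\max|R|$ on that circle. Therefore
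$$
p|h_p|\le\frac1{2\pi}\oint|H'(z)|\,|dz|\lesssim1,
$$
which proves the upper bound in Theorem 1(a).

## Appendix D: Bounding the local cost with a classical memory

We prove Theorem 2 by splitting the chain into excursions from one state.

### 1. Return times

The first lemma limits the cancellation in the generating function of a return time. Its covering step is the one behind the three-distance theorem [16].

**Lemma 5.** *Let a Markov chain $(X_t)$ on $d$ states start at a recurrent state, and let $\tau$ be its first return time. For $|z|=1$,*
$$
\mathbb E|1-z^\tau|\le34d\,\big|\mathbb E(1-z^\tau)\big|.
$$

*Proof.* Put $\delta=1/(2d)$. Call an integer $n\ge1$ *short* if $|1-z^n|\le\delta$ and the points $z,z^2,\dots,z^n$ can be covered by $d$ discs of radius $\delta$.

We first show that $\operatorname{Im}z^n$ cannot take both signs on short integers. Suppose that $n_+$ and $n_-$ are short, with $z^{n_\pm}=e^{\pm i\alpha_\pm}$ and $0<\alpha_\pm\le\pi\delta/2$. Consider the points $z^t$ with $1\le t\le n_++n_-$.

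Each of these points is followed anticlockwise by another one within the angle $\pi\delta/2$. Indeed, use $t+n_+$ if $t\le n_-$, and $t-n_-$ otherwise. The points are covered by $2d$ discs of radius $\delta$, hence by $2d$ arcs of length $\pi\delta$. Extending each arc by $\pi\delta/2$ covers the circle. This gives $2\pi\le3\pi d\delta=3\pi/2$, a contradiction.

Now let $W=1-z^\tau$ and $M_t=\mathbb E[z^\tau\mid X_0,\dots,X_t]$. For $1\le t\le\tau$ we have $M_t=z^t\varphi(X_t)$, for some function $\varphi$ on the states. Doob's inequality for $M^*=\sup_t|1-M_t|$ gives
$$
\mathbb E(M^*)^2\le4\,\mathbb E|W|^2=8\,\mathbb E\operatorname{Re}W .
$$
If $M^*\le\delta$, then $\tau$ is short, with discs centred at the points $\overline{\varphi(j)}$. Replacing $z$ by $\bar z$ if necessary, we may therefore assume that $\operatorname{Im}W\ge0$ on this event. The negative part of $\operatorname{Im}W$ then satisfies
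$$
\mathbb E(\operatorname{Im}W)_-\le\mathbb E[M^*;\,M^*>\delta]\le\frac{\mathbb E(M^*)^2}\delta\le16d\;\mathbb E\operatorname{Re}W .
$$
Finally, $|W|\le\operatorname{Re}W+\operatorname{Im}W+2(\operatorname{Im}W)_-$. Taking expectations gives $\mathbb E|W|\le(2+32d)|\mathbb EW|$. ∎

### 2. Imaginary powers

A bounded function on the unit circle acts on a sequence $u\in\ell^2(\mathbb Z)$ by multiplying $\sum_su(s)z^s$. We use the same symbol for the function and for this operator. Let $1<r\le2$ and $r'=r/(r-1)$. We need two standard results.

- *Transference* [17]. If $T$ is a positivity-preserving contraction on $\ell^r$ and $\sum_{n\geq0}|k_n|<\infty$, then $\|\sum_nk_nT^n\|$ is at most the norm of convolution with $(k_n)$ on $\ell^r(\mathbb Z)$.
- *The Calderón–Zygmund theorem* [18, Ch. I]. If a convolution on $\mathbb Z$ has symbol bounded by $A$, and its kernel satisfies $|k_{n+1}-k_n|\le A/n^2$ for $n\ne0$, then its norm on $\ell^r(\mathbb Z)$ is $\lesssim Ar'$.

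**Lemma 6.** *Let $F$ be the generating function of a probability distribution on the positive integers. Then the principal powers $(1-F)^{\pm i}$ have norm $\lesssim r'$ on $\ell^r(\mathbb Z)$.*

*Proof.* The Taylor coefficients of $(1-z)^{\pm i}$ satisfy $k_{n+1}=k_n(n\mp i)/(n+1)$. Hence $|k_n|\lesssim1/n$ and $|k_{n+1}-k_n|\lesssim1/n^2$. The same bounds hold for $\varrho^nk_n$, uniformly in $0<\varrho<1$, and $|(1-\varrho z)^{\pm i}|\le e^{\pi/2}$.

The two results above therefore bound the norm of $(1-\varrho F)^{\pm i}$ by a constant times $r'$. As $\varrho\to1$, the symbols converge boundedly almost everywhere, so the operators converge strongly on $\ell^2\supseteq\ell^r$. Fatou's lemma gives the claim. ∎

### 3. Proof of Theorem 2

Fix a state $k$ with $\pi_k>0$ and start the chain there. This state is recurrent, and its return time $\tau$ has mean $\bar\tau\le1/\pi_k$. Put $\xi=\Delta_{kX_1}/P_{kX_1}$, so that $|\xi|\le1$ and $\mathbb E\xi=0$. Define
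$$
x(s,j)=\Pr(X_s=j),\qquad y(s,j)=\mathbb E[\xi;\,X_s=j]
$$
for $s\ge0$, and set both to zero for $s<0$. We write $|y(s)|=\sum_j|y(s,j)|$, and similarly for other functions of $(s,j)$.

For $s\ge1$, the vector $y(s)$ is the $k$-th row of $\Delta P^{s-1}$. In particular, $|y(s)|$ is non-increasing for $s\geq1$. It suffices to prove
$$
p\,|y(p)|\lesssim\bar\tau\,d\ln^3d,\tag{D1}
$$
because multiplying by $\pi_k$ and summing over $k$ gives the theorem.

*Step 1: localising in time.* Let $F(z)=\mathbb Ez^\tau$ and $D(z)=\mathbb E[\xi z^\tau]$ act on the variable $s$. The strong Markov property gives
$$
x=Fx+b,\qquad y=Dx+b',
$$
where $b$ and $b'$ vanish for $s<0$, and $|b(s)|,|b'(s)|\le\Pr(\tau>s)$.

Let $\chi(s)=\max\{0,1-|s-p|/p\}$, $u=\chi x$ and $v=(1-F)u$. Then
$$
v(s)=\chi(s)b(s)+\mathbb E\big[(\chi(s)-\chi(s-\tau))\,x(s-\tau)\big],
$$
$$
(\chi y-Du)(s)=\chi(s)b'(s)+\mathbb E\big[\xi\,(\chi(s)-\chi(s-\tau))\,x(s-\tau)\big].
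$$
The function $\chi$ is $1/p$-Lipschitz, has total variation $2$, and satisfies $\chi(s)\le s/p$ for $s\ge0$. Also $s\Pr(\tau>s)\le\bar\tau$ and $\sum_{s\ge0}\Pr(\tau>s)=\bar\tau$. Hence
$$
\sup_s|v(s)|\le\frac{2\bar\tau}p,\qquad\sum_s|v(s)|\le3\bar\tau,\qquad\sum_s|(\chi y-Du)(s)|\le3\bar\tau .
$$

Let $f(s,j)=\operatorname{sign}y(s,j)$ for $1\le s\le p$, and let $f=0$ elsewhere. Norms and pairings below are over both variables $(s,j)$. The first two estimates give $\|v\|_r\le3\bar\tau p^{-1/r'}$, so
$$
\|f\|_{r'}\|v\|_r\le3\bar\tau\,d^{1/r'}.\tag{D2}
$$
The third estimate and the monotonicity of $|y(s)|$ give
$$
\frac p2|y(p)|\le\langle f,\chi y\rangle\le|\langle f,Du\rangle|+3\bar\tau.\tag{D3}
$$

*Step 2: writing the response as a derivative.* Since $\mathbb E\xi=0$, we have $|D(z)|\le\mathbb E|1-z^\tau|$. By Lemma 5, the function $G=D/(1-F)$ is bounded by $34d$ on the unit circle, apart from finitely many points where it is undefined. Moreover $Du=Gv$.

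This bounds $G$ on $\ell^2$. To pass to exponents near $1$ we use an analytic family of operators, in the manner of Stein's interpolation method [19]. Put $R=1/(68d)$ and
$$
\Psi(\theta)=\big\langle f,(1-\theta G)^{i}\,v\big\rangle .
$$
This function is analytic for $|\theta|<2R$, and $\Psi'(0)=-i\langle f,Du\rangle$. For $|\theta|\le R$ we have $|\theta G|\le1/2$, so $|(1-\theta G)^i|\le2$. By (D2) with $r=2$,
$$
|\Psi(\theta)|\le6\bar\tau\sqrt d\qquad\text{for complex }|\theta|\le R.\tag{D4}
$$

*Step 3: a better bound on the real axis.* For real $\theta\in[-R,R]$, the function $F_\theta=F+\theta D=\mathbb E[(1+\theta\xi)z^\tau]$ is again a probability generating function. Both $1-F_\theta$ and $1-F$ have positive real part almost everywhere on the circle. Therefore
$$
(1-\theta G)^i=(1-F_\theta)^i\,(1-F)^{-i}.
$$
Apply Lemma 6 to both factors, and use (D2) with $r'=2+\ln d$. This gives
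$$
|\Psi(\theta)|\lesssim\bar\tau\ln^2d\qquad\text{for real }|\theta|\le R.\tag{D5}
$$

*Step 4: combining the two bounds.* Let $\Psi_n$ be the Taylor polynomial of $\Psi$ at $0$ of degree $n=\lceil\log_2(6\sqrt d)\rceil$. Cauchy's estimates and (D4) give $|\Psi-\Psi_n|\le\bar\tau$ for $|\theta|\le R/2$. By (D5), $|\Psi_n|\lesssim\bar\tau\ln^2d$ on the interval $[-R/2,R/2]$. Bernstein's inequality for polynomials now yields
$$
|\langle f,Du\rangle|=|\Psi_n'(0)|\le\frac{2n}R\max_{[-R/2,R/2]}|\Psi_n|\lesssim\bar\tau\,d\ln^3d .
$$
With (D3), this proves (D1). Theorem 2 and the remaining bound in Theorem 1(c) follow. ∎
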